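# Matroid and submodular knapsack polytopes that separate semidefinite from linear and conic quadratic formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an infinite family of matroids on $m$ elements whose independence polytopes have exact semidefinite formulations of size polynomial in $m$, but cannot be approximated within a factor $m^\varepsilon$ by any linear or conic quadratic formulation of size $2^{m^\varepsilon}$. Here $\varepsilon>0$ is a small absolute constant. The lower bound holds for $2^{m^\varepsilon}$ convex constraints of any shape, provided each involves at most $m^\varepsilon$ affine functions of the variables.

The same separation follows for a family of submodular knapsack polytopes, and for the polymatroid relaxations of certain knapsack constraints given by matroid rank functions. The matroids come from a code whose distance has a sum-of-squares proof. The main step converts such a proof into an exact formulation of the whole polytope.

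*Keywords:* Extended formulations; Semidefinite programming; Matroids; Submodular knapsacks

## 1. Introduction

We ask which convex constraints are needed to write the polytopes of submodular optimization compactly. Let $N$ be a ground set with $m$ elements. For $S\subseteq N$, let $\chi_S$ be its characteristic vector and $y(S)=\sum_{i\in S}y_i$. By Edmonds' theorem [1], the polytope of a matroid $M$ with rank function $r$ is
$$P(M):=\operatorname{conv}\{\chi_I: I\text{ independent}\}=\{y\ge 0: y(S)\le r(S)\text{ for all }S\subseteq N\}.$$
A submodular function $f$ and a number $b$ define the *submodular knapsack set* $X=\{x\in\{0,1\}^N:f(x)\le b\}$.

A *semidefinite formulation* of $Y\subseteq\mathbb R^N$ writes $Y$ as the projection of the pairs $(y,Z)$ that satisfy $Z\succeq0$ and a system of linear equations. Its *order* is that of the matrix $Z$. We compare it with the following general model.

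**Definition 1.** An *$(R,k)$-formulation* of $Y$ writes $Y$ as the projection of the pairs $(y,z)$ that satisfy any number of linear equations and
$$G_i(y,z)\in C_i,\qquad i=1,\dots,R,$$
where each $G_i$ is an affine map into $\mathbb R^k$ and each $C_i$ is an arbitrary convex set.

Linear programs have $k=1$. Conic quadratic programs have $k=3$, once their cones are split into three-dimensional ones. Exponential cones, power cones and semidefinite blocks of order at most $\sqrt k$ are also covered.

**Theorem 1.** *There are a constant $\varepsilon>0$ and matroids $M$ on arbitrarily large ground sets, $m=|N|$, with the following properties.*

1. *$P(M)$ has a semidefinite formulation of order $m^{O(1)}$.*
2. *If $Y\supseteq P(M)$ has an $(R,k)$-formulation with $R\le 2^{m^\varepsilon}$ and $k\le m^\varepsilon$, then some $A\subseteq N$ satisfies*
$$\sup_{y\in Y}y(A)>m^\varepsilon\max_{y\in P(M)}y(A).$$

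The matroids are given by a deterministic algebraic construction. We prove that the semidefinite formulation exists, but not that it can be written down in polynomial time. The exponents are not optimized.

*Motivation.* Atamtürk and Narayanan [2] bound lifting coefficients for $X$ by optimizing over the polymatroid inequalities of $f$. These are exponentially many, so they are handled by separation. It is natural to ask whether a compact formulation can replace them, and whether nonlinear constraints help.

Conic quadratic constraints help little, since linear formulations approximate them to high accuracy [3]. One might expect the same of semidefinite constraints on polytopes over which the greedy algorithm already optimizes. Theorem 1 shows otherwise. In Section 5 we transfer it to $\operatorname{conv}(X)$ and to the polymatroid relaxation.

*Relevant literature.* The sizes of linear and semidefinite formulations are governed by the nonnegative rank and the positive semidefinite (psd) rank of the slack matrix [4–6]. These ranks can be exponentially far apart for general matrices [6], and some small spectrahedra have no small polyhedral approximation [7,8]. Those convex sets are not polytopes.

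The survey [9] asks for polytopes with a large gap between the two ranks. Fawzi, Saunderson and Parrilo [10] obtain a polynomial gap for trigonometric cyclic polytopes. Pokutta [11] obtains a polynomial gap between symmetric formulations of the spanning tree polytope. We know of no earlier superpolynomial gap for a matroid polytope.

Regular matroids have compact linear formulations [12], while Rothvoß [13] shows by counting that some matroids do not. Counting also yields semidefinite lower bounds for 0–1 polytopes [14]. The recent preprint [15] derives lower bounds, including bounds for approximations, from bounded independence, and its method also bounds the psd rank. A separation requires a lower-bound argument that fails for semidefinite formulations, together with an exact upper bound.

We borrow several ingredients. The matroid construction is that of Balcan and Harvey [16]. Our code starts from expander codes [17] and expander walks [18]. The use of sum-of-squares distance certificates for list decoding is due to Jeronimo, Srivastava and Tulsiani [19]. Our lower bound adapts Fawzi's use of a correlation test and hypercontractivity [8], and it uses limited independence as [15] does. The new parts are the exact factorization of the full slack matrix in Section 2.3 and a code to which both bounds apply.

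*Outline.* Section 2 derives a matroid and its semidefinite formulation from three assumptions on a code. Section 3 constructs the code. Section 4 proves the lower bound, and Section 5 returns to submodular knapsacks.

## 2. Polyhedral analysis

Let $V$ be a set of $n$ vertices. Let $\mathcal C$ consist of all labelings $c=(c_v)_{v\in V}$, from a finite alphabet, that satisfy a given system of constraints on pairs of labels. We call these labelings *words*.

Let $\Gamma$ be a finite family of sequences of vertices such that the first vertex of a uniformly random $\gamma\in\Gamma$ is uniform in $V$. The *hash* $h_\gamma(c)$ is the list of labels along $\gamma$.

Let $a_e:\mathcal C\to\mathbb F$, $e\in E$, be maps into a set with $Q$ elements. Put
$$\ell=|E|,\qquad N=E\times\mathbb F,\qquad A_c=\{(e,a_e(c)):e\in E\},\qquad A_J=\bigcup_{c\in J}A_c .$$
For a pair of words $(c,c')$ define
$$\sigma=\Pr_v[c_v\ne c'_v],\qquad \kappa=\Pr_\gamma[h_\gamma(c)=h_\gamma(c')],\qquad \alpha=\Pr_e[a_e(c)=a_e(c')].$$

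Fix a family of functions on $\mathcal C$, called *features*, that includes all labels, hashes and maps $a_e$.

**Definition 2.** Let $U_d$ be the span of the real functions on $\mathcal C$ that depend on at most $d$ features. Let $\Sigma_d$ be the cone of sums of squares of members of $U_d$. For functions of $(c,c')$, use $U_d\otimes U_d$ in place of $U_d$. We write $F\preceq G$, and call the inequality *certified*, if $G-F\in\Sigma_d$ for some $d$ bounded by an absolute constant.

We use the following rules.

- A nonnegative function of boundedly many features is certified nonnegative, because it is the square of its square root.
- So is a psd quadratic form evaluated at members of $U_d$.
- Any number of certified inequalities can be added without increasing $d$.
- A certified inequality can be multiplied by a function $F\succeq0$, and the degrees add.
- In a certified inequality on pairs, $c'$ can be fixed.

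For example, $0\preceq\sigma\preceq1-\kappa$ and $\kappa\succeq0$.

In this section $1/\beta$ and $b:=\beta\ell$ are positive integers,
$$K:=128\beta^{-4}\ge n,\qquad Q=4K^2,$$
and we assume:

- (A.1) $\kappa\sigma\preceq\sigma/Q$;
- (A.2) $\alpha\preceq\kappa+2/Q$;
- (A.3) $1-\alpha\preceq K\sigma$.

By (A.1) and (A.2), distinct words satisfy
$$\kappa(c,c')\le 1/Q,\qquad |A_c\cap A_{c'}|\le 3\ell/Q. \tag{1}$$
Let $s$ be an upper bound on $m$, $K$, $|\Gamma|$, the number of features, and the number of values of any feature. Then $\dim U_d\le s^{2d}$.

### 2.1. The matroid and its inequalities

For $J\subseteq\mathcal C$ and $I\subseteq N$ let
$$g(J):=|A_J|-(\ell-b)|J|,\qquad \lambda_I(J):=g(J)-|I\cap A_J|=|A_J\setminus I|-(\ell-b)|J|.$$
Call $I$ *independent* if $|I|\le\ell$ and $\lambda_I(J)\ge0$ whenever $|J|\le K$.

For $c\in J$ let $Z_c=A_c\cap A_{J\setminus\{c\}}$. If $|J|\le2K$, then (1) gives $|Z_c|\le 6K\ell/Q$, and hence
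$$|Z_c|\le b/4,\qquad g(J)\ge 3b|J|/4. \tag{2}$$

The following proposition specializes the construction of [16]. We include a proof because we also need the linear description.

**Proposition 1.** *The independent sets form a matroid $M$, and*
$$P(M)=\{y\in[0,1]^N:\ y(N)\le\ell,\ \ y(A_J)\le g(J)\text{ for }|J|\le K\}. \tag{3}$$

**Proof.** The independent sets are closed under taking subsets. Fix $S\subseteq N$ and a maximal independent subset $I$ of $S$. We show that $y(S)\le|I|$ for all $y$ in the right-hand side of (3). This is clear if $|I|=\ell$, so let $|I|<\ell$.

Call $J$ tight if $|J|\le K$ and $\lambda_I(J)=0$. The function $\lambda_I$ is submodular. By (2) it is positive when $K<|J|\le2K$. Therefore the union of two tight sets is tight, and there is a largest tight set $J^*$. By maximality of $I$, every element of $S\setminus I$ lies in $A_{J^*}$. Hence
$$y(S)\le g(J^*)+|I\setminus A_{J^*}|=|I|.$$
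Taking $y=\chi_{I'}$ shows that no independent subset $I'$ of $S$ is larger than $I$, so $M$ is a matroid. The same inequality and Edmonds' theorem give (3). □

In particular $r(A_c)\le b$ for every word $c$.

### 2.2. Certifying that no word is close to a set

A *pseudo-distribution of degree $d$* is a signed measure $L$ on $\mathcal C$ with total mass one and $L(F)\ge0$ for all $F\in\Sigma_d$. It has three standard properties.

- The joint law of any $d$ features is a probability distribution.
- Conditioning on an event of positive mass that depends on $j$ features gives a pseudo-distribution of degree $d-j$.
- $L\otimes L$ is nonnegative on the cone $\Sigma_d$ for pairs, because a Kronecker product of psd matrices is psd.

In the next two lemmas, $I\subseteq N$ has $|I|\le\ell$, and $\varphi(c):=|A_c\cap I|/\ell$. Note that $\varphi\in U_1$ and $0\preceq\varphi\preceq1$. The function $\psi:\mathcal C\to\{0,1\}$ depends on three hashes, and
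$$\psi(c)=1\ \Longrightarrow\ \varphi(c)\le2/K. \tag{4}$$

**Lemma 1.** *Let $L$ be a pseudo-distribution of sufficiently large constant degree supported on $\{\psi=1\}$, and let $\xi=(L\otimes L)(\sigma)$. Then $L(\varphi)\le2/K+K\xi$.*

**Proof.** If $n\xi\ge1$, the claim follows from $K\ge n$. So let $n\xi<1$.

Let $c_v^*$ be a most likely value of $c_v$. The collision probability of a distribution is at most its largest probability. Therefore
$$\sum_v L[c_v\ne c_v^*]\le n\xi<1. \tag{5}$$
For any two vertices, the event that $c$ agrees with $c^*$ on both has positive mass. So some word has these two labels. Thus $c^*$ satisfies all constraints, and $c^*\in\mathcal C$.

Apply the same union bound to the joint law of the three hashes that determine $\psi$. It shows that some word in the support of $L$ has the same three hashes as $c^*$. Hence $\psi(c^*)=1$. By (4) and (A.3),
$$\varphi(c)\preceq\varphi(c^*)+1-\alpha(c,c^*)\preceq2/K+K\sigma(c,c^*).$$
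Apply $L$ and use (5). □

**Lemma 2.** $\psi\varphi\preceq(\beta/2)\psi$.

**Proof.** Let $d$ be a large constant. The cone $\Sigma_d$ is closed, because summation over $\mathcal C$ is positive definite on $U_d$. If the claim fails in degree $d$, then some signed measure $L_0$ is nonnegative on $\Sigma_d$ and has $L_0(\psi\varphi)>(\beta/2)L_0(\psi)$. As $0\preceq\psi\varphi\preceq\psi$, we have $L_0(\psi)>0$. Thus $L=L_0(\psi\,\cdot)/L_0(\psi)$ is a pseudo-distribution of degree $d-3$, supported on $\{\psi=1\}$, with $L(\varphi)>\beta/2$.

We have
$$L(\varphi^2)=\frac1\ell\sum_{(e,z)\in I}L(\varphi\,\mathbf 1[a_e=z]).$$
The Cauchy–Schwarz inequality, $|I|\le\ell$ and (A.2) give
$$L(\varphi)^4\le L(\varphi^2)^2\le(L\otimes L)\big(\varphi(c)\varphi(c')\alpha\big)\le\frac2Q+(L\otimes L)\big(\varphi(c)\varphi(c')\kappa\big). \tag{6}$$

Let $p_{\gamma z}=L[h_\gamma=z]$. When $p_{\gamma z}>0$, let $L_{\gamma z}$ be the conditioned pseudo-distribution and put $\xi_{\gamma z}=(L_{\gamma z}\otimes L_{\gamma z})(\sigma)$. Values $z$ with $p_{\gamma z}=0$ contribute nothing to the last term of (6). Since $0\le L_{\gamma z}(\varphi)\le1$, Lemma 1 and (A.1) bound that term by
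$$\mathbb E_\gamma\sum_zp_{\gamma z}^2L_{\gamma z}(\varphi)^2\le\mathbb E_\gamma\sum_zp_{\gamma z}^2\Big(\frac2K+K\xi_{\gamma z}\Big)\le\frac2K+K(L\otimes L)(\kappa\sigma)\le\frac2K+\frac KQ.$$
Hence $L(\varphi)^4\le3/K<(\beta/2)^4$, a contradiction. □

### 2.3. An exact semidefinite formulation

The psd rank of a nonnegative matrix is the least order of psd matrices $F_i,Z_j$ such that its entries are $\langle F_i,Z_j\rangle$. It is subadditive, submultiplicative under entrywise products, and at most the nonnegative rank [9].

Suppose that a polytope is described by inequalities $g_i(y)\ge0$, and that its slack matrix has such a factorization. Then
$$g_i(y)=\langle F_i,Z\rangle\ \text{ for all }i,\qquad Z\succeq0$$
is a semidefinite formulation of the polytope [5,6]. All but polynomially many of these equations are linearly dependent on the others.

Lemma 2 handles words that are far from an independent set $I$. Words close to $I$ can give zero slack, so no error is allowed for them. We treat them by a matching argument and identify them by their hashes.

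**Proposition 2.** *Under (A.1)–(A.3), the slack matrix of (3) has psd rank $s^{O(1)}$.*

**Proof.** The bounds and the cardinality inequality give only $2m+1$ rows. It remains to factor the matrix $\lambda_I(J)$, whose rows are the sets $J$ with $|J|\le K$ and whose columns are the independent sets $I$. We call a matrix *small* if its psd rank is $s^{O(1)}$.

*Step 1: the list of $I$.* Let
$$\Lambda=\{c'\in\mathcal C:|A_{c'}\cap I|>2\ell/K\}.$$
If $\Lambda$ had $K$ members, (1) would give $|I|>2\ell-\binom K2\,3\ell/Q>\ell$. So $|\Lambda|<K$.

Consequently $\lambda_I\ge0$ on all subsets of $\Lambda$. By Hall's theorem there are pairwise disjoint sets
$$H_{c'}\subseteq A_{c'}\setminus I,\qquad |H_{c'}|=\ell-b,\qquad c'\in\Lambda.$$
Fix such sets for each $I$.

*Step 2: hashing.* Since $\binom K2/Q<1$, (1) shows that every set of at most $K$ words has a hash that is injective on it. Choose $h_{\gamma'}$ injective on $\Lambda$, depending only on $I$. Choose $h_{\gamma''}$ injective on $J$, depending only on $J$. These choices split the matrix into at most $s^2$ rectangular blocks, so it suffices to treat one block.

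For $\gamma\in\Gamma$ write $h^\gamma=(h_{\gamma'},h_{\gamma''},h_\gamma)$. Let $\psi_\gamma(c)$ be the indicator that $h^\gamma(c)\notin h^\gamma(\Lambda)$. It satisfies (4). Let $\iota_{c'}(c)$ be the indicator that $c$ and $c'$ agree under both $h_{\gamma'}$ and $h_{\gamma''}$. The functions $\iota_{c'}$, $c'\in\Lambda$, have disjoint supports, so
$$\mathbb E_\gamma\psi_\gamma(c)=1-\sum_{c'\in\Lambda}\iota_{c'}(c)\kappa(c,c')\succeq\sum_{c'\in\Lambda}\iota_{c'}(c)\big(1-\kappa(c,c')\big). \tag{7}$$

*Step 3: decomposing the slack.* For $c\in J$ define
$$B_{c\gamma}=\begin{cases}H_{c'}\cap A_c&\text{if }h^\gamma(c)=h^\gamma(c')\text{ with }c'\in\Lambda,\\ A_c\setminus(Z_c\cup I)&\text{if }\psi_\gamma(c)=1.\end{cases}$$
For fixed $\gamma$ these are disjoint subsets of $A_J\setminus I$. Indeed, two sets of the first kind use different words $c'$, and a set of the second kind meets $A_{\tilde c}$ for no other $\tilde c\in J$.

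The quantity $|B_{c\gamma}|-(\ell-b)$ equals $-|H_{c'}\setminus A_c|$ in the first case. It equals $b-|Z_c\setminus I|-|A_c\cap I|$ in the second. Averaging over $\gamma$ gives
$$\lambda_I(J)=\mathbb E_\gamma\Big|A_J\setminus\Big(I\cup\bigcup_{c\in J}B_{c\gamma}\Big)\Big|+\sum_{c\in J}\Big(\frac b4-|Z_c\setminus I|\Big)\mathbb E_\gamma\psi_\gamma(c)+\sum_{c\in J}T_I(c), \tag{8}$$
where, for every $c\in\mathcal C$,
$$T_I(c)=\Big(\frac{3b}4-|A_c\cap I|\Big)\mathbb E_\gamma\psi_\gamma(c)-\sum_{c'\in\Lambda}\iota_{c'}(c)\,\kappa(c,c')\,|H_{c'}\setminus A_c|.$$

*Step 4: the first term of (8) is small.* Fix $\gamma$ and $i\in N$, and consider the 0–1 matrix that records whether $i$ is counted. Its rows with $i\notin A_J$ vanish.

On the rows where $i\in A_c$ for exactly one $c\in J$, the entry depends on $J$ only through $h^\gamma(c)$. This part has at most $s^3$ distinct rows.

On the remaining rows, $i$ belongs to no set of the second kind. There the entry depends on $I$ only through whether $i\in I$, and through $h^\gamma(c')$ for the word $c'$ with $i\in H_{c'}$, if one exists. This part has at most $s^3+2$ distinct columns.

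Summing over $\gamma$ and $i$ gives nonnegative rank $s^{O(1)}$.

*Step 5: the other two terms are small.* Order each $J$. For each $j\le K$, consider the summands of its $j$th word $c$, on the rows where that word exists.

By (2),
$$b/4-|Z_c\setminus I|=(b/4-|Z_c|)+|Z_c\cap I|$$
has nonnegative rank at most $m+1$. Each matrix $\psi_\gamma(c)$ has at most $s^3$ distinct rows. So the second term is small.

For the third term, (A.3), (A.1) and $K/Q\le\beta/4$ give, for fixed $c'\in\Lambda$,
$$\kappa\,|H_{c'}\setminus A_c|\preceq\ell\kappa(1-\alpha)\preceq\ell K\kappa\sigma\preceq\frac{\ell K}{Q}\sigma\preceq\frac b4(1-\kappa).$$
Multiply by $\iota_{c'}$, sum over $c'$, and use (7). This yields
$$T_I(c)\succeq\mathbb E_\gamma\Big[\psi_\gamma(c)\Big(\frac b2-|A_c\cap I|\Big)\Big]\succeq0,$$
where the last step is Lemma 2.

Thus $T_I\in\Sigma_d$ for a constant $d$ that does not depend on $I$. If $\mathbf u(c)$ lists the values of a basis of $U_d$, then $T_I(c)=\langle\mathbf u(c)\mathbf u(c)^\top,Z\rangle$ for some $Z\succeq0$ depending on $I$. The matrix $T_I(c)$ therefore has psd rank at most $s^{2d}$. □

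## 3. A code with certified distance

### 3.1. Construction

Fix a large constant $D$ such that the following objects exist.

- An infinite family of simple $D$-regular graphs whose normalized adjacency matrices $\Pi$ have norm at most $1/100$ on the vectors orthogonal to the constants. The nonbipartite Ramanujan graphs of [20] have this property.
- A binary linear code $C_0$ of length $D$, dimension at least $3D/4$ and distance at least $D/50$. It exists by the Gilbert–Varshamov bound.

Take such a graph with $n$ vertices, where $n$ is sufficiently large. Let $\beta$ be the largest power of two not exceeding $n^{-3}$. Define $K$ and $Q$ as in Section 2, let $\mathbb F$ be the field with $Q$ elements, and put $t=\lfloor\sqrt n\rfloor$.

*Words.* A label $c_v\in C_0$ assigns bits to the edges at $v$. The constraints require the two ends of each edge to assign it the same bit. Thus $\mathcal C$ is a binary linear space of dimension at least $nD/2-nD/4\ge2n$.

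*Hashes.* Let $\Delta$ be the least integer with $0.991^\Delta\le Q^{-2}$, so $\Delta=O(\log n)$. Let $\Gamma$ consist of all walks with $\Delta$ steps. Let $\mathbb K$ be the smallest extension of $\mathbb F$ with at least $\max\{Q^2,2^{D(\Delta+1)}\}$ elements. Through an injective $\mathbb F_2$-linear map, regard $h_\gamma(c)$ as an element of $\mathbb K$.

*Masks.* Let $\mathbb L$ be the largest extension of $\mathbb F$ with at most $2^n$ elements. Choose an information set for $\mathcal C$, that is, a set of edges whose bits are free and determine the word. Read two disjoint groups of these bits linearly as elements $p(c),q(c)\in\mathbb L$.

Choose elements $\theta_o\in\mathbb L$, indexed by $o\in\Gamma\times\mathbb K\times\{1,2\}$, such that any $4t$ of them are linearly independent over $\mathbb F$. To do so, take Vandermonde vectors of length $4t$ over the smallest extension of $\mathbb F$ with at least $2|\Gamma||\mathbb K|$ elements. They lie in an $\mathbb F$-space of dimension $O(t\log n)$, whereas $\mathbb L$ has dimension $\Omega(n/\log n)$. Define
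$$u_o(c)=\operatorname{Tr}_{\mathbb L/\mathbb F}\big(\theta_o\,p(c)q(c)\big).$$

*Symbols.* Let $E=\Gamma\times\mathbb K\times\mathbb K$. For $e=(\gamma,i,j)$ put
$$a_e(c)=u_{\gamma,i,1}(c)+u_{\gamma,j,2}(c)+\operatorname{Tr}_{\mathbb K/\mathbb F}\big(ij\,h_\gamma(c)\big). \tag{9}$$

Each $a_e$ is a sum of at most $(nD)^2$ monomials of degree at most two in the edge bits, with coefficients in $\mathbb F$. Order these monomials. The features are the labels, the hashes, the masks $u_o$, and all partial sums of the $a_e$.

Then $b=\beta\ell$ is an integer, $K\ge n^{12}$, $\ell\ge Q^4$ and $n\le m\le n^{O(1)}$. We may take $s=n^{O(1)}$.

### 3.2. The certificates

**Proposition 3.** *The construction satisfies (A.1)–(A.3).*

**Proof.** (A.1) Inner products on $\mathbb R^V$ are normalized so that $\|\mathbf 1\|=1$. Let $\tau_v=\mathbf 1[c_v\ne c'_v]$, so that $\sigma=\langle\mathbf 1,\tau\rangle=\|\tau\|^2$.

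If $\tau_v=1$, then at least $D/50$ edges at $v$ carry different bits in the two words, and their other ends also have $\tau=1$. So $\tau_v(\Pi\tau)_v\ge\tau_v/50$. This inequality involves only $D+1$ labels of each word. Averaging it and using the spectral bound gives
$$\sigma/50\preceq\langle\tau,\Pi\tau\rangle\preceq\sigma^2+\sigma/100.$$
Hence
$$\sigma^2\succeq\sigma/100. \tag{10}$$

For $j\le\Delta$, let $f_j(v)$ be the probability that $\tau$ vanishes along a random walk of $j$ steps from $v$. This is an average of functions of one hash of each word, so $f_j(v)\in U_1\otimes U_1$. Moreover,
$$f_{j+1}(v)=(1-\tau_v)(\Pi f_j)(v),\qquad \kappa=\langle\mathbf 1,f_\Delta\rangle,\qquad\langle\mathbf 1,f_j\rangle=\langle\mathbf 1-\tau,f_j\rangle.$$
The spectral bound and Lagrange's identity for the Cauchy–Schwarz inequality give
$$\|f_{j+1}\|^2\preceq\|\Pi f_j\|^2\preceq\langle\mathbf 1-\tau,f_j\rangle^2+10^{-4}\|f_j\|^2\preceq(1-\sigma+10^{-4})\|f_j\|^2.$$
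Multiplying by $\sigma$ and using (10), we get $\sigma\|f_{j+1}\|^2\preceq0.991\,\sigma\|f_j\|^2$.

The degree of this certificate does not depend on $j$. A positive linear combination of these inequalities therefore gives $\sigma\|f_\Delta\|^2\preceq Q^{-2}\sigma$ in constant degree. Finally,
$$\kappa\preceq\frac1{2Q}+\frac Q2\kappa^2\preceq\frac1{2Q}+\frac Q2\|f_\Delta\|^2,$$
and multiplication by $\sigma$ proves (A.1).

(A.2) Let $\alpha_\gamma$ be the fraction of pairs $(i,j)$ for which the two words have the same symbol at $(\gamma,i,j)$. Split according to the values $h_\gamma(c)=z$ and $h_\gamma(c')=z'$, by multiplying with the corresponding indicator. If $z=z'$, use $\alpha_\gamma\preceq1$.

If $z\ne z'$, expand in the additive characters $\chi$ of $\mathbb F$, which take the values $\pm1$. On this event,
$$\alpha_\gamma=\frac1Q+\frac1Q\sum_{\chi\ne1}\frac{\mathbf x_\chi^\top\Omega_\chi\mathbf y_\chi}{|\mathbb K|^2},\qquad(\Omega_\chi)_{ij}=\chi\big(\operatorname{Tr}_{\mathbb K/\mathbb F}(ij(z+z'))\big).$$
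Here $(\mathbf x_\chi)_i=\chi(u_{\gamma,i,1}(c)+u_{\gamma,i,1}(c'))$, and $\mathbf y_\chi$ is defined in the same way from the masks $u_{\gamma,j,2}$.

The matrix $\Omega_\chi$ is a Hadamard matrix, so its operator norm is $|\mathbb K|^{1/2}$. Thus
$$\mathbf x_\chi^\top\Omega_\chi\mathbf y_\chi\preceq\tfrac12|\mathbb K|^{1/2}\big(\mathbf x_\chi^\top\mathbf x_\chi+\mathbf y_\chi^\top\mathbf y_\chi\big)=|\mathbb K|^{3/2}.$$
This certifies the bound $1/Q+|\mathbb K|^{-1/2}\le2/Q$ on the event. Sum over $z,z'$ and average over $\gamma$.

(A.3) Let $g$ and $g^+$ be consecutive partial sums of $a_e$. Their difference depends on the labels of at most two vertices, so
$$\mathbf 1[g^+(c)\ne g^+(c')]\preceq\mathbf 1[g(c)\ne g(c')]+n\sigma.$$
Adding these inequalities and averaging over $e$ gives $1-\alpha\preceq D^2n^3\sigma\preceq K\sigma$. □

**Remark 1.** The certificate for (A.2) holds whatever values the masks take. In the next section the masks serve to make the symbols behave like a quadratic expression in independent variables. This is enough to defeat low-dimensional constraints, although it does not affect the spectral certificate.

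## 4. Lower bounds

Throughout this section, $c$ is uniform in $\mathcal C$ and $w$ is independent of $c$ and uniform in $\mathbb F^E$. Let
$$A_w=\{(e,w_e):e\in E\},\qquad \omega(c,w)=|A_c\cap A_w|-\ell/Q.$$
Then $|\omega|\le\ell$, $\mathbb E\omega=0$ and $\mathbb E\omega^2=\ell(Q-1)/Q^2$.

### 4.1. Correlation on rectangles

**Lemma 3.** *Let $\zeta_e:\mathbb F\to[-2,2]$, $e\in E$, have mean zero and satisfy $\sum_e\mathbb E_z\zeta_e(z)^2\le3t$. Then $\Psi(c)=\sum_e\zeta_e(a_e(c))$ satisfies $\|\Psi\|_{2t}\le23t^2$.*

**Proof.** We first replace the masks in (9) by independent uniform elements of $\mathbb F$, independent of $c$. Call the resulting sum $\tilde\Psi$.

Expand each $\zeta_e$ in characters. Then $\Psi^{2t}$ is a sum of at most $(\ell Q)^{2t}$ terms with coefficients of absolute value at most $2^{2t}$. Each term is a multiple of
$$(-1)^{\operatorname{Tr}_{\mathbb F/\mathbb F_2}(\sum_o\nu_ou_o(c))+l(c)},$$
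where $l$ is $\mathbb F_2$-linear and at most $4t$ of the $\nu_o\in\mathbb F$ are nonzero.

If all $\nu_o$ vanish, the replacement does not change the term. Otherwise the term has mean zero after the replacement. Before the replacement, its exponent is $\operatorname{Tr}_{\mathbb L/\mathbb F_2}(\theta pq)+l$ with $\theta=\sum_o\nu_o\theta_o\ne0$. Fix the information bits outside $p$ and $q$. The average over $q$ then vanishes for all but one value of $p$. Hence
$$|\mathbb E\Psi^{2t}-\mathbb E\tilde\Psi^{2t}|\le(2\ell Q)^{2t}/|\mathbb L|\le1. \tag{11}$$

Now condition on $c$. View $e=(\gamma,i,j)$ as an edge joining $(\gamma,i,1)$ to $(\gamma,j,2)$ in a simple bipartite graph. The summand $\Psi_e$ of $\tilde\Psi$ is a translate of $\zeta_e$, evaluated at the sum of the independent uniform variables at the two ends of $e$. It has mean zero given either end.

For independent centered variables, multiplying by independent random signs bounds the $L^{2t}$ norm of the sum up to a factor 2. Apply this symmetrization once on each side of the graph. Then apply Bonami's inequality, which states that $\|F\|_{2t}\le(2t-1)\|F\|_2$ for polynomials $F$ of degree two in random signs [21, Theorem 9.21]. With $T=\sum_e\Psi_e^2$, we obtain
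$$\|\tilde\Psi\|_{2t}\le8t\,\|T\|_t^{1/2}.$$

To bound $\mathbb ET^t$, fix edges $e_1,\dots,e_j$ with $j<t$. At most $t^2$ edges have both ends among the ends of these edges, and each of them has $\Psi_e^2\le4$. For every other edge, $\Psi_e$ is independent of $(\Psi_{e_1},\dots,\Psi_{e_j})$. Therefore
$$\mathbb E\big[\Psi_{e_1}^2\cdots\Psi_{e_j}^2\,T\big]\le(4t^2+3t)\,\mathbb E\big[\Psi_{e_1}^2\cdots\Psi_{e_j}^2\big].$$
Induction gives $\|T\|_t\le7t^2$. Thus $\|\tilde\Psi\|_{2t}\le22t^2$, and (11) completes the proof. □

**Lemma 4.** *For all $\mathcal A\subseteq\mathcal C$ and $\mathcal B\subseteq\mathbb F^E$,*
$$-\mathbb E[\omega\,\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}]\le\frac{42t^2}{Q}\Pr[\mathcal A]\Pr[\mathcal B]+\ell e^{-t}.$$

**Proof.** We may assume that both sets have probability at least $e^{-t}$. Put
$$\delta_e(z)=Q\Pr[w_e=z\mid\mathcal B]-1.$$
This function has mean zero and is at least $-1$. Subadditivity of entropy gives
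$$\sum_e\mathbb E_z\big[(1+\delta_e)\ln(1+\delta_e)-\delta_e\big]\le t.$$
For $x\ge-1$ we have $(1+x)\ln(1+x)-x\ge\frac13\min\{x^2,|x|\}$. So $\delta'_e=\min\{\delta_e,1\}$ satisfies
$$\sum_e\mathbb E_z(\delta'_e)^2\le3t,\qquad\sum_e\mathbb E_z\delta'_e\ge-3t.$$
Lemma 3 therefore applies to $\zeta_e=\delta'_e-\mathbb E_z\delta'_e$. For each word $c$,
$$Q\,\mathbb E[\omega\mid c,\mathcal B]=\sum_e\delta_e(a_e(c))\ge\Psi(c)-3t.$$
By Hölder's inequality, $\mathbb E[|\Psi|\mid\mathcal A]\le e^{1/2}\|\Psi\|_{2t}\le38t^2$. Hence $-Q\,\mathbb E[\omega\mid\mathcal A,\mathcal B]\le42t^2$. □

### 4.2. Formulations with low-dimensional constraints

Let $\mathcal W$ be the set of $w$ such that $|A_c\cap A_w|\le b/2$ for all $c\in\mathcal C$. By (2), $A_w$ is independent for every $w\in\mathcal W$. Hoeffding's inequality and a union bound give
$$\Pr[w\notin\mathcal W]\le2^{nD/2}\exp(-\beta^2\ell/8)\le e^{-n}. \tag{12}$$

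**Proposition 4.** *For large $n$, the matrix*
$$F(c,w)=nb-|A_c\cap A_w|,\qquad c\in\mathcal C,\ w\in\mathcal W,$$
*is not a sum of $R\le2^{n^{1/5}}$ nonnegative matrices of rank at most $k\le n^{1/5}$.*

**Proof.** Suppose that $F=\sum_iF_i$ is such a sum. Extend all matrices by zero to $w\notin\mathcal W$. Their entries lie in $[0,\ell]$. On $\mathcal W$ we have $F=nb-\ell/Q-\omega$, so (12) gives
$$-\mathbb E[\omega F]\ge\mathbb E\omega^2-\ell^2e^{-n}\ge\frac{\ell}{2Q}-1. \tag{13}$$

Let $\eta=1/(R\ell)$. The rows of $F_i$ lie in a ball of radius $\ell$, for the maximum norm, in a space of dimension at most $k$. They can therefore be partitioned into at most $(1+2\ell/\eta)^k\le(3R\ell^2)^k$ classes, each within $\eta$ of one of its rows.

Replace every row by the representative of its class. Write each representative as the integral, over $[0,\ell]$, of the indicators of its upper level sets. Lemma 4 then gives
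$$-\mathbb E[\omega F_i]\le\ell\eta+\frac{42t^2}Q(\mathbb EF_i+\eta)+(3R\ell^2)^k\ell^2e^{-t}.$$

Sum over $i$. We have $\mathbb EF\le nb\le\ell/n^2$ and $t^2\le n$. Also $R(3R\ell^2)^k\ell^2=e^{O(n^{2/5})}\le e^t$. Hence
$$-\mathbb E[\omega F]\le3+\frac{42\ell}{nQ}.$$
Since $\ell/Q\ge Q^3$, this contradicts (13) for large $n$. □

**Lemma 5.** *Let $Y$ have an $(R,k)$-formulation. The matrix of values of finitely many affine functions, all nonnegative on $Y$, at finitely many points of $Y$ is a sum of $R$ nonnegative matrices of rank at most $k+1$.*

**Proof.** Choose a lift $(y^j,z^j)$ of each point. Replace $C_i$ by the polytope $C_i'=\operatorname{conv}\{G_i(y^j,z^j)\}_j\subseteq C_i$. The feasible region becomes a polyhedron that contains all the lifts, and each given function $g$ is nonnegative on it.

Apply the Farkas lemma and group the multipliers by $i$. On the solution set of the linear equations we get $g=\sum_ig^i\circ G_i$, where $g^i$ is affine on $\mathbb R^k$ and nonnegative on $C_i'$. The matrix with entries $g^i(G_i(y^j,z^j))$, indexed by $g$ and $j$, is nonnegative and has rank at most $k+1$. □

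**Proof of Theorem 1.** Let $M$ be the matroid of Proposition 1 for the code of Section 3. Part 1 follows from Propositions 2 and 3, since $s=m^{O(1)}$.

For part 2, choose $\varepsilon>0$ so that $m^\varepsilon\le n^{1/6}$ throughout the family. The set $Y$ contains $\chi_{A_w}$ for all $w\in\mathcal W$. If $y(A_c)\le nb$ were valid on $Y$ for every word $c$, then Lemma 5 would contradict Proposition 4. So some word $c$ satisfies
$$\sup_{y\in Y}y(A_c)>nb\ge m^\varepsilon r(A_c).\qquad\square$$

**Remark 2.** Part 2 remains true if up to $m^\varepsilon$ of the auxiliary variables are required to be binary. Partition the columns of $F$ by the values of these variables in their lifts, and apply Lemma 5 to each part. The number of summands is then at most $2^{2m^\varepsilon}\le2^{n^{1/5}}$.

## 5. Submodular knapsacks

Let $M$, $r$, $b$ and $\varepsilon$ be as above. We first realize $P(M)$ itself as a submodular knapsack polytope.

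**Corollary 1.** *For each matroid $M$ of Theorem 1 there is a nondecreasing submodular function $f$, with $f(\emptyset)=0$, whose knapsack polytope $\operatorname{conv}\{x\in\{0,1\}^N:f(x)\le1-2^{-m}\}$ equals $P(M)$. This polytope therefore has both properties in Theorem 1.*

**Proof.** Put $f(S)=1-2^{-|S|}$ if $S$ is independent and $f(S)=1$ otherwise. This function is nondecreasing, and its feasible sets are exactly the independent sets.

Let $S\subsetneq S'$ and $i\notin S'$. If $S$ is dependent, adding $i$ changes neither $f(S)$ nor $f(S')$. Otherwise it increases $f(S)$ by at least $2^{-|S|-1}$, and it increases $f(S')$ by at most $2^{-|S'|}\le2^{-|S|-1}$. So $f$ is submodular. □

This function has exponentially small increments. The next corollary uses the integer-valued function $r$ instead. It concerns the relaxation by polymatroid inequalities, which is the type of relaxation used for lifting in [2]:
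$$X=\{x\in\{0,1\}^N:r(x)\le b\},\qquad\widehat X=\{x\in[0,1]^N:x(I)\le b\text{ for all independent }I\}.$$

**Corollary 2.** *For the matroids of Theorem 1, $\widehat X$ has a semidefinite formulation of order $m^{O(1)}$. If $Y\supseteq X$ has an $(R,k)$-formulation with $R\le2^{m^\varepsilon}$ and $k\le m^\varepsilon$, then some $A\subseteq N$ satisfies*
$$\max_{x\in X}x(A)=\max_{x\in\widehat X}x(A)=b,\qquad\sup_{x\in Y}x(A)>m^\varepsilon b.$$

**Proof.** For $x\in\widehat X$, the function $y\mapsto b-x^\top y$ is nonnegative on $P(M)$. By the Farkas lemma it is a nonnegative constant plus a nonnegative combination of the slacks in (3). Proposition 2 then shows that the matrix $b-x(I)$, indexed by independent sets $I$ and vertices $x$ of $\widehat X$, has psd rank $m^{O(1)}$. Adding the $2m$ bounds gives the semidefinite formulation.

For $w\in\mathcal W$ the set $A_w$ is independent. Hence $x(A_w)\le b$ on $\widehat X\supseteq X$, and any $b$ elements of $A_w$ attain equality in $X$.

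Every $\chi_{A_c}$ belongs to $X$. If $x(A_w)\le nb$ were valid on $Y$ for all $w\in\mathcal W$, then Lemma 5, applied to the transpose of $F$, would contradict Proposition 4. □

The functions in these corollaries are not of the conic quadratic form $a(S)+\sqrt{c(S)}$ studied in [2], and we make no claim about that special case.
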